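# Local Recipes for the Asymptotic Equivalence of Density Estimation and Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nussbaum and Klemelä turn a sample from a density of Hölder smoothness $s>3/2$, bounded away from zero, into Gaussian regression data by treating each bin separately. We study how far such local recipes can go when $1/2<s\le2$. Suppose that each output uses only the data and independent random distortions in a window of length about $h$, together with one common random variable with at most $\exp(n^{1/15})$ values. For sufficiently fine bins, the Gaussian law can then be reached if and only if $h\sqrt n\to\infty$. With a bounded number of bins in the window, this means $s>1$. Correlated distortions break this barrier: we give an explicit three-bin recipe for $8/9<s\le1$. No randomisation makes a single bin sufficient when $s\le1$, or a bounded number of bins when $s<4/5$.

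*Mathematics Subject Classifications:* 62B15, 62G07, 62G20

*Key Words:* Asymptotic sufficiency, Markov kernel, root transform, lower bound, shared randomness.

## 1 Introduction

Le Cam's theory allows a difficult experiment to be replaced by a Gaussian one. To carry out the replacement on actual data one needs a Markov kernel, preferably a simple one. For density estimation the simplest kernels are local: the synthetic observation at a point is computed from the few bins around that point.

Nussbaum (1996) proved that density estimation and Gaussian white noise are asymptotically equivalent for Hölder smoothness $s>1/2$, and Brown and Zhang (1998) showed that this index cannot be lowered. Nussbaum and Klemelä gave a kernel acting bin by bin for $s>3/2$. The normal approximations of Carter (2002), Brown, Carter, Low and Zhang (2004) and Ouimet (2021) allow nearly $\sqrt n$ bins, which corresponds to $s>1$. Brown et al. (2004) reach every $s>1/2$ by a multiresolution quantile coupling, which ties together a growing number of bins. Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance for $1/2<s\le1$.

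The lower bounds in these articles concern all kernels at once. They leave open whether the multiresolution construction is needed, or whether a better local formula would do. We answer this question for independent distortions, and we show that the answer changes when the distortions are correlated.

The obstruction is a third-order difference between Poisson and Gaussian likelihoods, which also underlies the bound of Ray and Schmidt-Hieber. They accumulate it over intervals on which the density is perturbed independently. Our windows can be too short to support such perturbations. Moreover, they overlap, so a group of outputs has access to more information than it has to reproduce. We therefore compare Kullback information over a long interval, and reduce the comparison to local moments of the output.

We now fix the notation. Let $1/2<s\le2$, $M>0$ and $0<\epsilon<1$. Let $\Sigma$ be the set of densities $f\ge\epsilon$ on $[0,1]$ with
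$$|f(t)-f(t_0)|\le M|t-t_0|^s\quad\text{if }s\le1,$$
$$|f(t)-f(t_0)-f'(t_0)(t-t_0)|\le M|t-t_0|^s\quad\text{if }s>1.$$
These densities are uniformly bounded, and uniformly Hölder with exponent $\bar s=\min\{s,1\}$. Positive constants $c,C$ depend only on $s,M,\epsilon$. The symbol $\tilde O$ hides powers of $\log n$.

In the experiment $E_{0,n}$ we observe $n$ i.i.d. variables with density $f\in\Sigma$ and joint law $P_{f,n}$. Divide $[0,1]$ into $N$ equal bins with midpoints $s_i$. In the experiment $E_{1,n}$ we observe
$$y_i=\sqrt{f(s_i)}+\tfrac12(N/n)^{1/2}\xi_i,\qquad i=1,\dots,N,\tag{1}$$
where the $\xi_i$ are i.i.d. $N(0,1)$. The law of (1) is $Q_{f,n}$.

**Definition 1**

(i) A *recipe of width $k$* is a Markov kernel from $E_{0,n}$ to $E_{1,n}$ of the form
$$y_i=F_i\big((\mathcal X_j)_{|j-i|\le k},\,U\big).$$
Here $\mathcal X_j$ is the unordered set of sample points in bin $j$, the $F_i$ are measurable, and $U$ is a random element which is independent of the sample and whose law does not depend on $f$. We put $h=(k+1)/N$.

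(ii) The recipe has *independent distortions* if $U=(U_0,U_1,\dots,U_N)$ has independent components, $F_i$ uses only $U_0$ and $(U_j)_{|j-i|\le k}$, and $U_0$ takes at most $\exp(n^{1/15})$ values.

(iii) The *error* of a recipe $K$ is $e(K)=\sup_{f\in\Sigma}H(KP_{f,n},Q_{f,n})$, where $H$ is the Hellinger distance. A sequence of recipes is *valid* if $e(K_n)\to0$ and $nN^{-2s}\to0$.

Nussbaum and Klemelä call a sequence *asymptotically sufficient* if its total variation error and the Le Cam distance $\Delta(E_{0,n},E_{1,n})$ both tend to zero. Such a sequence is valid, and for $s\le1$ the converse holds (Section 1.1).

Their kernel has width zero. It uses a normal variable $z_i$ in each bin and one common normal variable $z_0$. Truncating $z_0$ at $\pm n$ and rounding it to a multiple of $n^{-3}$ changes the law of the output by $o(1)$, and the kernel then has independent distortions.

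**Theorem 1**

(i) *Let $h\le n^{-2/5}$ and let $n$ be sufficiently large. Every recipe of width $k$ with independent distortions satisfies*
$$e(K)\ge c\min\Big\{1,\frac1{h\sqrt n}\Big\}.$$
*If $k=0$, this holds for every recipe.*

(ii) *Let $h_*=\min\{h,n^{-1/(2\bar s+1)}\}$. There is a recipe of width $k$ with independent distortions such that*
$$e(K)\le C\Big(\frac1{h_*\sqrt n}+\sqrt n\,N^{-s}\Big).$$

Part (ii) is an adaptation of Brown et al. (2004), included to show that part (i) is sharp.

Since $U$ carries no information on $f$, one might expect its dependence structure to be irrelevant. The following recipe shows that it is not.

Put $n'=[n-n^{3/5}]$. Thin the sample at random as in Lemma 5 below, and let $\nu_i$ be the resulting bin counts. Divide the bins into consecutive blocks whose sizes $d$ lie between $n^{1/16}$ and $3n^{1/16}$. Within a block, number the bins $1,\dots,d$. Let $A$ be the moving average
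$$(Ax)_i=\tfrac14x_{i-1}+\tfrac12x_i+\tfrac14x_{i+1},\qquad x_0=x_1,\quad x_{d+1}=x_d.$$
Let $B=(I-A^2)^{1/2}$, with pseudoinverse $B^+$. Independently for each block draw $z\sim N(0,I_d)$, and put
$$v=AB^+z,\qquad q_i=\frac1{12}\Big[v_i^2-Ev_i^2+\frac2d\sum_{j=1}^d(v_j^2-Ev_j^2)\Big].$$
Let the $J_i$ be further independent variables with density $(1-|x|)_+$. The output in the block is
$$y=\tfrac12(N/n')^{1/2}(AZ+Bz),\qquad Z_i=2\sqrt{\max\{\nu_i+\tfrac14+J_i+q_i,\,0\}}.\tag{2}$$

In words: distort the counts, take square roots, average three neighbours, and distort again. Neither distortion depends on the data. The constant $1/4$ is the mean-matching correction of Brown, Cai, Zhang, Zhao and Zhou (2010). The averaging makes room for the noise $Bz$, and the dependence between $q$ and $Bz$ cancels nearly all the skewness of the roots.

**Theorem 2** *Let $8/9<s\le1$ and $N=[n^\beta]$, where $1/(2s)<\beta<9/16$. Then the recipe (2), which has width one, is asymptotically sufficient.*

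There is a limit to what any randomisation can achieve.

**Theorem 3** *Let $h\le n^{-5/8-\eta}$ for some fixed $\eta>0$. Then every sequence of recipes satisfies $\liminf e(K_n)>0$.*

**Corollary 4** *Let $N$ be chosen freely.*

(i) *Valid recipes of width zero exist if and only if $s>1$.*

(ii) *Valid recipes of bounded width with independent distortions exist if and only if $s>1$. For $s\le1$, valid recipes of widths $k_n$ with independent distortions exist if and only if $k_n/n^{(1-s)/(2s)}\to\infty$.*

(iii) *Valid recipes of bounded width exist if $s>8/9$, and do not exist if $s<4/5$.*

**Remark.** We do not determine the threshold in (iii). The lower bounds use only a one-parameter family of infinitely differentiable densities, so additional smoothness does not remove the restrictions on $h$. □

### 1.1 Proof of Corollary 4

Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4. Theorem 1 shows that, when $nN^{-2s}\to0$, valid recipes with independent distortions exist exactly when $(k+1)\sqrt n/N\to\infty$. The same is true of arbitrary recipes with $k=0$. So we need
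$$n^{1/(2s)}\ll N\ll(k+1)\sqrt n,$$
which gives (i) and (ii). The first claim of (iii) follows from (i) and Theorem 2. The second follows from Theorem 3, because $1/(2s)>5/8$ when $s<4/5$.

Let us also verify the relation between validity and asymptotic sufficiency. For small $c$, the densities $1$ and $1+cN^{-s}\sin(2\pi Nt)$ belong to $\Sigma$ and give the same law in (1). Their squared Hellinger distance is of order $N^{-2s}$. Hence $\Delta(E_{0,n},E_{1,n})\to0$ forces $nN^{-2s}\to0$.

Conversely, let $s\le1$. As in Brown and Low (1996), $E_{1,n}$ is equivalent to white noise with a step function as drift. This model is within $C\sqrt nN^{-s}$ of white noise with drift $\sqrt f$. If $nN^{-2s}\to0$, Nussbaum (1996) therefore gives $\Delta(E_{0,n},E_{1,n})\to0$.

### 1.2 Hellinger Inequalities and Poisson Approximation

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2/2\le\|P-Q\|_{TV}\le H$. The triangle and Cauchy–Schwarz inequalities give
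$$\|\varphi\|_{L^2(P)}\le\|\varphi\|_{L^2(Q)}+H\sup|\varphi|,\tag{3}$$
$$|E_P\varphi-E_Q\varphi|\le H\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(Q)}\big).\tag{4}$$
In particular $P(E)\le2Q(E)+2H^2$ for every event $E$.

For product measures whose factors are at distances $H_i$, we have $H^2\le\sum H_i^2$. Also, since $\int\min\{dP,dQ\}\le\prod(1-H_i^2/2)$, there is an event $E$ with
$$P(E^c)+Q(E)\le\exp\Big(-\tfrac12\sum H_i^2\Big).\tag{5}$$

Restrict the sample, and a Poisson process of intensity $nf$, to a set of $f$-probability $p$. Call the two laws $P$ and $\Pi$. They agree conditionally on the number of points, and
$$\|P-\Pi\|_{TV}\le p,\qquad\qquad P\le C\,\Pi\quad\text{if }p\le3/4.\tag{6}$$
The first inequality is the classical bound between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$; see Barbour and Hall (1984). For the second, the ratio of these two laws at $j$ equals $\mathrm{Poi}(n-np)\{n-j\}/\mathrm{Poi}(n)\{n\}$, which is bounded by Stirling's formula.

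The next lemma plays the part of the common factor $1+n^{-1/2}z_0$ of Nussbaum and Klemelä.

**Lemma 5** *There is a random variable $U_0\in[0,1]$ with at most $n^3+1$ values and the following property. If, given $U_0$, the sample points are kept independently with probability $U_0$, then the remaining points are within Hellinger distance $Cn^{-1/6}$ of a Poisson process with intensity $n'f$.*

*Proof.* It suffices to show that the number $L$ of remaining points is within total variation distance $Cn^{-1/3}$ of $\pi=\mathrm{Poi}(n')$.

First let $(n+1)U_0$ be the sum of a $\pi$-distributed variable, truncated at $n$, and an independent uniform variable on $[0,1]$. The density of $U_0$ is at least $(n+1)\pi([(n+1)x])$. Therefore
$$P(L=j)\ge E\,\pi(j+D),\qquad D=[(n+1)\beta_j]-j,$$
where $\beta_j\sim\mathrm{Beta}(j+1,n-j+1)$.

For $|j-n'|\le\sqrt n\log n$ we have $|ED|\le1$ and $ED^2\le Cn^{3/5}$. By Fourier inversion, the first and second differences of $\pi$ are uniformly $O(n^{-1})$ and $O(n^{-3/2})$. Thus $P(L=j)\ge\pi(j)-Cn^{-9/10}$ for these $j$, and
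$$\sum_j\big(\pi(j)-P(L=j)\big)_+\le Cn^{-2/5}\log n.$$
Rounding $U_0$ to a multiple of $n^{-3}$ costs at most $n^{-2}$ in total variation. □

## 2 Independent Distortions

In this section we prove Theorem 1. Sections 2.1–2.4 give the lower bound, and Section 2.5 gives the upper bound.

### 2.1 Reduction to Cells

Let $h'\ge h$, with $h'\to0$ and $nh'\to\infty$. Group the bins into cells of equal length $w\in[2h',3h']$. Put $\lambda=nw$ and $m=[1/(2w)]-2$. The first $m+2$ cells, numbered $0,\dots,m+1$, lie in $[0,1/2]$.

Fix a smooth function $\chi$ with $\int_0^1\chi=0$ and $\chi=1$ on $[0,1/2]$. For $|t|\le1$ and large $n$, the density
$$f_t=1+\Big[\Big(1+\frac t{2\sqrt\lambda}\Big)^2-1\Big]\chi$$
belongs to $\Sigma$. We use three laws:

- $P_t$ is the joint law of $U$ and the sample from $f_t$.
- $\Pi_t$ is the same with the sample replaced by a Poisson process of intensity $nf_t$. The $F_i$ are extended arbitrarily to all finite point sets.
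- $Q_t=Q_{f_t,n}$.

Let $\bar y_j$ be the average of the outputs in cell $j$, and put
$$V_j=2\sqrt\lambda(\bar y_j-1),\qquad j=1,\dots,m.$$
Under $Q_t$ these variables are i.i.d. $N(t,1)$. For a recipe, $V_j$ depends only on $U$ and on the points within $k$ bins of cell $j$. Each cell contains more than $2k$ bins, so these sets of bins are disjoint for nonadjacent cells. Let $\bar V_j$ be $V_j$ clipped to $[-R,R]$, where $R=(\log n)^{2/3}$.

For the rest of the lower bound take $h'=\max\{h,n^{-1/2}\}$. Then
$$cn^{2/5}\le m\le\lambda,\qquad\Gamma:=\frac m{\sqrt\lambda}\ge cn^{1/10},\qquad\frac\Gamma{\sqrt m}\asymp\min\Big\{1,\frac1{h\sqrt n}\Big\}.\tag{7}$$

### 2.2 Products of One-Dependent Variables

A *run* is a nonempty set $I$ of consecutive indices in $\{1,\dots,m\}$. The recursion in the next proof is of the type used by Heinrich (1982).

**Lemma 6** *Let $\zeta_1,\dots,\zeta_m$ be bounded and one-dependent. Suppose that $\omega_I=E\prod_{j\in I}\zeta_j$ satisfies $|\omega_I|\le8^{-|I|}$ for every run $I$. Then*
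$$\log E\prod_{j=1}^m(1+\zeta_j)\le\sum_I\omega_I+\Big[\sum_{r\ge1}r2^r\Big(\sum_{|I|=r}\omega_I^2\Big)^{1/2}\Big]^2.$$

*Proof.* Let $\omega_{j,r}$ correspond to the run of length $r$ ending at $j$. Put $M_j=E\prod_{i\le j}(1+\zeta_i)$ and $M_0=M_{-1}=1$. Expand the product and sort the terms by the maximal run ending at $j$. One-dependence gives
$$M_j=M_{j-1}+\sum_{r=1}^j\omega_{j,r}M_{j-r-1}.$$
The ratios $x_j=M_j/M_{j-1}$ therefore satisfy
$$x_j=1+\sum_r\frac{\omega_{j,r}}{x_{j-1}\cdots x_{j-r}}.$$
Put $a_j=\sum_r2^r|\omega_{j,r}|\le1/3$ and $a_0=0$. By induction $|x_j-1|\le a_j$. Consequently
$$\log x_j\le x_j-1\le\sum_r\omega_{j,r}+\sum_r2^r|\omega_{j,r}|(a_{j-1}+\dots+a_{j-r}).$$
Sum over $j$, apply the Cauchy–Schwarz inequality, and use $(\sum_ja_j^2)^{1/2}\le\sum_r2^r(\sum_j\omega_{j,r}^2)^{1/2}$. □

### 2.3 The Information Deficit

We compare $t=0$ with $t=\tau$, where $\tau<0$ is a small constant. Put
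$$\ell_j=\tau\bar V_j-\log E_{Q_0}e^{\tau\bar V_j},\qquad\zeta_j=e^{\ell_j}-1.$$
Then $E_{Q_0}\zeta_j=0$, $\sup|\zeta_j|\le n^{o(1)}$, and $E_{Q_\tau}\ell_j=\tau^2/2+O(n^{-2})$. Let $p=61$, and fix $\tau$ so small that $\|\zeta_j\|_{L^{2p}(Q_0)}\le1/16$ for all $n$.

The Kullback divergence of $\Pi_\tau$ from $\Pi_0$ in one cell is, with $x=\tau/(2\sqrt\lambda)$,
$$\lambda\big[2(1+x)^2\log(1+x)-2x-x^2\big]=\frac{\tau^2}2-\frac{|\tau|^3}{12\sqrt\lambda}+O(\lambda^{-1}).\tag{8}$$
This is less than the Gaussian value $\tau^2/2$. The next lemma turns the deficit into a statement about statistics of the output. Write $e_n=\max\{e(K),n^{-1/2}\}$. When $k=0$, let $U_0$ stand for the whole of $U$.

**Lemma 7** *Under the assumptions of Theorem 1(i), there are functions $D_0,D_\tau$ of $(V_j)$ and a set of "good" values of $U_0$ such that, for $t\in\{0,\tau\}$:*

(a) *$U_0$ is good with probability at least $1-Ce_n^2$;*

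(b) *$|E_{Q_t}D_t|\le Cm/n$ and $E_{Q_t}D_t^2\le Cm$;*

(c) *for every good $u$, we have $\mathrm{Var}_{P_t}(D_t\mid u)\le Cm$ and*
$$E_{P_0}(D_0\mid u)+E_{P_\tau}(D_\tau\mid u)\ge c\Gamma.$$

*Proof.* Suppose first that the distortions are independent. Under $\Pi_t(\cdot\mid u)$, runs of the $V_j$ separated by at least one index are then independent. Put $b=n^{1/15}$ and $\Lambda=n^{1/60}$. Let $\zeta_I=\prod_{j\in I}\zeta_j$, and let $\varphi_I$ be $\zeta_I$ clipped at $\pm\Lambda2^{-|I|}$. Define
$$D_0=\sum_I\varphi_I,\qquad D_\tau=\sum_j(\tau^2/2-\ell_j).$$

*Good values.* Let $H_t(I,u)$ be the Hellinger distance between the laws of $(V_j)_{j\in I}$ under $\Pi_t(\cdot\mid u)$ and under $Q_t$. Call $u$ good if
$$\sum_{|I|=r}H_t^2(I,u)\le4(r+1)b\qquad\text{for all }r\ge1\text{ and }t\in\{0,\tau\}.\tag{9}$$

Suppose that (9) fails for some $t$ and $r$. Sort the runs of length $r$ by their starting point modulo $r+1$. One class contributes more than $4b$, and its runs are independent. By (5) there is an event $E_u$ with
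$$\Pi_t(E_u^c\mid u)+Q_t(E_u)\le e^{-2b}.$$
By (6), $P_t(E_u\mid u)\ge1/2$. For fixed $t$, the union of these events over $u$ has $Q_t$-probability at most $e^{-b}$, and hence $P_t$-probability at most $2e^{-b}+2e_n^2$. This proves (a).

*Exceptional cells.* Fix a good $u$. Call $j$ exceptional if the $L^{2p}$ norm of $\zeta_j$ under $\Pi_0(\cdot\mid u)$ exceeds $1/8$. Applying (3) to $|\zeta_j|^p$ shows that such a $j$ has $H_0^2(\{j\},u)\ge n^{-o(1)}$. By (9), at most $bn^{o(1)}$ indices are exceptional.

Let $I$ be a run of length $r$ without exceptional indices. Separate its odd and even indices and use the Cauchy–Schwarz inequality. This gives $\|\zeta_I\|_p\le8^{-r}$ under $\Pi_0(\cdot\mid u)$. Hence
$$E|\zeta_I-\varphi_I|\le8^{-pr}(\Lambda2^{-r})^{1-p}\le4^{-r}/n.\tag{10}$$
Both bounds also hold under $Q_0$, for every run.

Put $\omega_I=E_{\Pi_0}(\zeta_I\mid u)$ if $I$ has no exceptional index, and $\omega_I=0$ otherwise. Since $E_{Q_0}\zeta_I=0$, (4) gives $|\omega_I|\le2\cdot8^{-r}H_0(I,u)$. Apply Lemma 6 with the exceptional $\zeta_j$ replaced by zero. By (9) its remainder term is at most $Cb$.

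The runs containing a given index contribute at most $\sum_rr\Lambda2^{-r}=2\Lambda$ to $D_0$. Let $\sum'$ denote summation over nonexceptional indices. Using (10) we obtain
$$\log E_{\Pi_0}\big(e^{\sum'\ell_j}\mid u\big)\le E_{\Pi_0}(D_0\mid u)+b\Lambda n^{o(1)}.\tag{11}$$
Here $b\Lambda n^{o(1)}=n^{1/12+o(1)}=o(\Gamma)$.

*Comparison of information.* The Donsker–Varadhan inequality states that $E_Pg-\log E_Qe^g\le KL(P\|Q)$. Apply it to the points and local distortions in the cells $0,\dots,m+1$. By (8),
$$E_{\Pi_\tau}\Big({\sum}'\ell_j\,\Big|\,u\Big)-\log E_{\Pi_0}\big(e^{\sum'\ell_j}\mid u\big)\le\frac{m\tau^2}2-\frac{|\tau|^3}{12}\Gamma+C.$$
The exceptional $\ell_j$ sum to $o(\Gamma)$. With (11) this yields
$$E_{\Pi_0}(D_0\mid u)+E_{\Pi_\tau}(D_\tau\mid u)\ge c\Gamma.\tag{12}$$

*Variances.* A run of length $r$ is independent of all but at most $2r+1$ runs of that length. Thus the standard deviation of $D_0$ under $\Pi_0(\cdot\mid u)$ is at most
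$$\sum_r\Big[(2r+1)\big(m\,64^{-r}+r\,bn^{o(1)}\Lambda^24^{-r}\big)\Big]^{1/2}\le C\sqrt m.$$
By (3) and (9), $\mathrm{Var}_{\Pi_\tau}(D_\tau\mid u)\le C(m+R^2b)\le Cm$. The same calculations under $Q_t$, together with (10), give (b).

*Return to a fixed sample size.* The second inequality in (6) transfers the variance bounds to $P_t$. A run of length $r$ depends on $r+2$ cells. So by the first inequality in (6), the conditional mean of $D_0$ changes by at most
$$Cm\sum_r(r+2)w\Lambda2^{-r}\le C\Lambda.$$
That of $D_\tau$ changes by at most $CR$. Both changes are $o(\Gamma)$, so (12) gives (c).

*Width zero.* Now let $k=0$, with $U$ arbitrary. Keep $D_\tau$ and take $D_0=\sum_j\zeta_j$. Given $U=u$, the variable $V_j$ depends only on cell $j$. The Donsker–Varadhan inequality in each cell, together with $\log(1+x)\le x$, gives (12) for every $u$.

Call $u$ good if $E_{\Pi_0}(\sum\zeta_j^2\mid u)\le4m$ and $E_{\Pi_\tau}(\sum\bar V_j^2\mid u)\le4m$. The summands are conditionally independent and bounded by $n^{o(1)}$. If one of the conditions fails, Chebyshev's inequality and (6) show that the corresponding sum exceeds $3m$ with $P_t(\cdot\mid u)$-probability at least $1/2$. Under $Q_t$ this event has probability at most $1/n$, by Hoeffding's inequality. This gives (a), and (b) and (c) follow as before. □

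### 2.4 From Means to the Hellinger Distance

We may assume that $e_n$ is below a small constant. Let $T_t=D_t/\sqrt m$, and let $\bar T_t$ be $T_t$ clipped at $\pm1/e_n$. By Lemma 7(b), $|E_{Q_t}\bar T_t|\le Ce_n$. Then (3) and (4) give
$$|E_{P_t}\bar T_t|\le Ce_n.\tag{13}$$

Put $\mu_t(u)=E_{P_t}(T_t\mid u)$. If $u$ is good and $|\mu_t(u)|>1/(2e_n)$, then $|T_t|>1/(4e_n)$ with conditional probability at least $1/2$. The latter event has probability at most $Ce_n^2$ under $Q_t$, and hence also under $P_t$.

So, outside a set of probability $Ce_n^2$, the value $u$ is good and both $|\mu_t(u)|$ are at most $1/(2e_n)$. For these $u$,
$$|E_{P_t}(\bar T_t\mid u)-\mu_t(u)|\le2e_n\mathrm{Var}_{P_t}(T_t\mid u)\le Ce_n.$$
The other values contribute at most $Ce_n$ to $E_{P_t}\bar T_t$. Lemma 7(c) now gives
$$E_{P_0}\bar T_0+E_{P_\tau}\bar T_\tau\ge c\,\Gamma/\sqrt m-Ce_n.$$
By (13), $e_n\ge c\,\Gamma/\sqrt m$. By (7) the right side is much larger than $n^{-1/2}$, so $e_n=e(K)$. Theorem 1(i) follows.

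### 2.5 The Upper Bound

Since $h_*\le n^{-1/3}$, the error in Lemma 5 is at most $C/(h_*\sqrt n)$. We may therefore start from a Poisson process with intensity $n'f$. Put $\delta=1-n'/n\asymp n^{-2/5}$, and note that $\delta^2/h_*\le C/(nh_*^2)$.

Let $k=0$. Theorem 4 of Brown et al. (2004) states that, for $\nu\sim\mathrm{Poi}(\mu)$ and an independent uniform $J$ on $[-1/2,1/2)$, the law of $2\,\mathrm{sgn}(\nu+J)|\nu+J|^{1/2}$ is within squared Hellinger distance $C/\mu$ of $N(2\sqrt\mu,1)$. Apply this in each bin and multiply by $\frac12(N/n')^{1/2}$. The squared error is at most $C(N^2/n+N\delta^2+nN^{-2s})$, as required.

Let $k\ge1$. Choose $j_0$ with $h_*/4<2^{-j_0}\le h_*/2$, so that $2^{-j_0}\le k/N$. Brown et al. (2004) construct a randomised map which acts separately, with independent randomisation, on the dyadic intervals of length $2^{-j_0}$. Their Theorem 3 bounds the squared Hellinger distance between its output and the process $\sqrt f\,dt+(4n')^{-1/2}dW$ by
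$$C\Big(\frac{4^{j_0}}{n'}+\sum_{j\ge j_0}2^j\sum_l\theta_{jl}^2+\frac{n'}{4^{j_0}}\sum_{j\ge j_0}2^{3j}\sum_l\theta_{jl}^4\Big),$$
where the $\theta_{jl}$ are the Haar coefficients of $f$. As $|\theta_{jl}|\le C2^{-j(\bar s+1/2)}$, this is at most
$$C\Big(\frac1{nh_*^2}+h_*^{2\bar s-1}+nh_*^{4\bar s}\Big)\le\frac C{nh_*^2}.$$

To pass from $n'$ to $n$, keep the increment over each of these intervals and multiply the deviation from linear interpolation by $(n'/n)^{1/2}$. In squared Hellinger distance, the wrong variance of the increments costs $C\delta^2/h_*$. The change of drift costs $C\delta^2nh_*^{2\bar s}\le C\delta^2/h_*$.

Finally, let $y_i$ be $N$ times the increment over bin $i$. Replacing bin averages of $\sqrt f$ by midpoint values costs $CnN^{-2s}$. This recipe has width $k$ and independent distortions, and Theorem 1 is proved.

## 3 Correlated Distortions

We prove Theorem 2. By Lemma 5 we may take the $\nu_i$ to be independent Poisson variables. Their means $\mu_i$ are of order $\lambda=n/N\ge n^{7/16}$. The blocks are then independent, and we consider one of them. Put $\theta_i=2\sqrt{\mu_i}$, $W=Z-\theta$, and $H_3(x)=x^3-3x$.

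### 3.1 Expansion of the Joint Density

The matrix $A$ is symmetric. Its eigenvalues are $\cos^2(\pi j/(2d))$, $j=0,\dots,d-1$, and its normalised eigenvectors are cosines with entries bounded by $(2/d)^{1/2}$. Thus the null space of $B$ consists of the constants, and the $j$-th eigenvalue of $B^2$ is at least $(j/d)^2$. It follows that
$$Ev_i^2\le\frac2d\sum_{j\ge1}\frac{d^2}{j^2}\le4d,\qquad Eq_i^2\le Cd^2.$$

Let $\gamma$ be the standard normal law of $(W,z)$ on $\mathbb R^{2d}$. Let $G$ be the event that $|W_i|\le\log n$ and $|v_i|\le\sqrt d\log n$ for all $i$. The second condition implies $q_i=\tilde O(d)=o(\sqrt\lambda)$. Normal and Poisson tail bounds show that $G^c$ has probability $O(n^{-10})$, both under $\gamma$ and under the true law.

The density of $\nu_i+J_i$ interpolates the Poisson probabilities linearly. By Stirling's formula, its value at $\mu_i+x\sqrt{\mu_i}$, for $|x|\le2\log n$, is
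$$\mu_i^{-1/2}\phi(x)\Big(1+\frac{H_3(x)}{3\theta_i}+\tilde O(\lambda^{-1})\Big),$$
where $\phi$ is the standard normal density. The interpolation error is included in the remainder.

Given $z$, the transformation (2) corresponds to
$$x=W_i+\frac{W_i^2/2-2q_i-1/2}{\theta_i},\qquad\frac{dx}{dW_i}=1+\frac{W_i}{\theta_i}.$$
Substituting, we find that on $G$ the law of $(W,z)$ has the $\gamma$-density
$$p=\prod_{i=1}^d\big(1+L_i+\tilde O(d^2/\lambda)\big),\qquad L_i=\frac{2q_iW_i-H_3(W_i)/6}{\theta_i}.$$
On $G$ we have $L_i=\tilde O(d/\sqrt\lambda)$, and $d^2/\sqrt\lambda\le Cn^{-3/32}$. With $L=\sum L_i$ this gives
$$p=1+L+O(L^2)+\tilde O(d^3/\lambda)\quad\text{on }G.$$

The $L_i$ are orthogonal under $\gamma$, so $\|L\|_2^2\le Cd^3/\lambda$. Since $L$ is a cubic polynomial, Gaussian hypercontractivity gives $\|L\|_4\le C\|L\|_2$. Hence
$$\|p1_G-1-L\|_2=\tilde O(d^3/\lambda).\tag{14}$$
Let $L^\circ$ be $L$ with every denominator $\theta_i$ replaced by $\theta_1$. By the Hölder condition and orthogonality,
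$$\|L-L^\circ\|_2^2\le C(d/N)^{2s}d^3/\lambda\le C/(d\lambda).\tag{15}$$

### 3.2 Cancellation of the Cubic Term

Put $Y=AW+Bz$. Under $\gamma$ this vector is standard normal, because $A^2+B^2=I$. We compute $E_\gamma(L^\circ\mid Y)$.

Let $x\in\mathbb R^d$ have coordinate average $\bar x$. Weighting $\gamma$ by $\exp(x\cdot Y-|x|^2/2)$ shifts $W$ by $t=Ax$ and $z$ by $Bx$. It therefore shifts $v$ by $u=AB^+Bx$, where $u_i=t_i-\bar x$ and $\sum u_i=0$. Thus
$$6\theta_1E_\gamma\big(L^\circ e^{x\cdot Y-|x|^2/2}\big)=\sum_it_i\Big(u_i^2+\frac2d\sum_ju_j^2\Big)-\sum_it_i^3.$$
The first sum equals $\sum u_i^3+3\bar x\sum u_i^2$. The second equals the same expression plus $d\bar x^3$. So the difference is $-d\bar x^3$, and uniqueness of Laplace transforms gives
$$E_\gamma(L^\circ\mid Y)=-\frac1{6\theta_1\sqrt d}\,H_3\Big(d^{-1/2}\sum_iY_i\Big).\tag{16}$$
Only the skewness of the block average remains. The squared norm of (16) is $O(1/(d\lambda))$.

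The image of $p1_G\,\gamma$ under $Y$ has density $E_\gamma(p1_G\mid Y)$ with respect to $N(0,I_d)$. Conditional expectation contracts $L^2$, and $|\sqrt a-1|\le|a-1|$. From (14)–(16) we conclude that
$$H^2\big(\mathcal L(AZ+Bz),N(A\theta,I_d)\big)\le\frac C{d\lambda}+\tilde O\Big(\frac{d^6}{\lambda^2}\Big).$$

### 3.3 Summing over the Blocks

The sum of these bounds over all blocks is
$$O(n^{2\beta-9/8})+\tilde O(n^{3\beta-27/16}),$$
which tends to zero because $\beta<9/16$.

After the scaling in (2), the approximating normal law has means $\sqrt{f(s_i)}+O(N^{-s})$ and variances $N/(4n')$. Its squared Hellinger distance from $Q_{f,n}$ is at most $C(nN^{-2s}+Nn^{-4/5})\to0$. All estimates are uniform over $\Sigma$. The recipe is therefore valid, and by Section 1.1 it is asymptotically sufficient.

## 4 Arbitrary Distortions

We prove Theorem 3. Suppose that $e(K_n)\to0$ along a subsequence. We shall fix one value of $U$, and show that its first and second moments force a third moment which is too large.

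We may assume $\eta\le1/8$. Use the cells of Section 2.1 with $h'=n^{-5/8-\eta}$, so that
$$\lambda\asymp n^{3/8-\eta},\qquad m\asymp n^{5/8+\eta}.$$
Redefine $\bar V_1=\bar V_m=0$ and read cell indices modulo $m$. Let $d=[n^{1/8}]$, and take weights $g_j$ proportional to $(1-|j|/d)_+$ with $\sum g_j^2=1$. Then $\sigma=\sum g_j^3\asymp d^{-1/2}$. With $\nu_j$ the count in cell $j$, put
$$S_j=\frac{\nu_j-\lambda}{\sqrt\lambda},\qquad G_a=\sum_jg_{j-a}\bar V_j,\qquad T_a=\sum_jg_{j-a}S_j.$$

### 4.1 Fixing the Randomisation

Let $\delta=n^{-1/32}$, and consider the ten values $t=0,\delta,\dots,9\delta$. Let $E_t$ be the event that $|m^{-1}\sum\bar V_j-t|\le R/\sqrt m$. In $E_0$ we require in addition that
$$\max_a|G_a|\le R,\qquad\Big|\frac1m\sum_a(G_a^2-1)\Big|+\Big|\frac1m\sum_aH_3(G_a)\Big|\le R\sqrt{d/m}.$$
Normal tail bounds and Chebyshev's inequality give $Q_t(E_t)\to1$. Hence $P_t(E_t)\to1$, and there is one value $u$ of $U$ with $P_t(E_t\mid u)\ge1/2$ for all ten values of $t$. By (6), $\Pi_t(E_t\mid u)\ge c$.

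Fix this $u$. All further expectations are conditional on it and refer to Poisson input. Each $\bar V_j$ is now a function of three independent cells, bounded by $R$.

We use the following consequence of Chebyshev's inequality: if a variable lies in an interval with probability at least $c$, then its mean is within $C$ standard deviations of that interval.

By the bounded differences inequality, $G_a-EG_a$ is subgaussian with constant $CR$. Under $\Pi_0$ it follows that $|EG_a|\le CR$, and so $\|G_a\|_p\le C_pR$ for every $p$. The $G_a$ are independent at cyclic distances above $Cd$. The two averages in $E_0$ therefore have standard deviations $\tilde O(\sqrt{d/m})=\tilde O(n^{-1/4})$.

Let $\langle\cdot\rangle$ denote expectation under $\Pi_0$ followed by averaging over $a$. We have shown that
$$\langle G^2\rangle=1+\tilde O(n^{-1/4}),\qquad\langle G^3-3G\rangle=\tilde O(n^{-1/4}).\tag{17}$$

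Similarly, $\psi(t)=m^{-1}\sum_jE_{\Pi_t}\bar V_j$ satisfies $\psi(t)=t+\tilde O(m^{-1/2})$ at the ten points. The likelihood of three cells depends on $t$ through a Poisson count with mean $3(\sqrt\lambda+t/2)^2$. Its derivatives in $t$ of any fixed order have bounded $L^1$ norm, so $|\psi^{(10)}|\le CR$. Polynomial interpolation at the ten points gives
$$|\psi'(0)-1|+|\psi''(0)|=\tilde O(\delta^{-2}m^{-1/2}+\delta^8)=\tilde O(n^{-1/4}).\tag{18}$$

### 4.2 The Third Moment

Under $\Pi_0$ put
$$r_{ij}=E\bar V_iS_j,\qquad r_{ijl}=E\,\bar V_i\big[S_jS_l-1_{\{j=l\}}(1+S_j/\sqrt\lambda)\big].$$
These numbers are $O(R)$, and they vanish unless $j$ and $l$ are within distance one of $i$. They are the first and second derivatives of $E\bar V_i$ at $x=0$ when cell $j$ has mean $\lambda+\sqrt\lambda\,x_j$. The law $\Pi_t$ corresponds to $x_j=t+t^2/(4\sqrt\lambda)$ for all $j$. Hence
$$\frac1m\sum_{i,j}r_{ij}=\psi'(0),\qquad\frac1m\sum_{i,j,l}r_{ijl}=\psi''(0)-\frac{\psi'(0)}{2\sqrt\lambda}.\tag{19}$$

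The weights satisfy $g_a\le Cd^{-1/2}$ and $|g_{a+1}-g_a|\le Cd^{-3/2}$. For $|j|,|l|\le1$ this gives
$$\sum_ag_ag_{a+j}=1+O(d^{-2}),\qquad\sum_ag_ag_{a+j}g_{a+l}=\sigma+O(d^{-5/2}).\tag{20}$$
Here we used $x^2+y^2-2xy=(x-y)^2$ and
$$x^3+y^3+z^3-3xyz=\tfrac12(x+y+z)\big[(x-y)^2+(y-z)^2+(z-x)^2\big].$$

By (18)–(20), $\langle GT\rangle=1+\tilde O(n^{-1/4})$. Since $\langle T^2\rangle=1$, (17) implies
$$\langle(G-T)^2\rangle=\tilde O(n^{-1/4}).\tag{21}$$
Next,
$$E\,G_a(T_a^2-1)=\sum_{i,j,l}g_{i-a}g_{j-a}g_{l-a}\,r_{ijl}+\lambda^{-1/2}\sum_{i,j}g_{i-a}g_{j-a}^2\,r_{ij}.$$
Averaging over $a$ and using (18)–(20) again, we obtain
$$\langle G(T^2-1)\rangle=\frac\sigma{2\sqrt\lambda}+\tilde O(n^{-1/4}).\tag{22}$$
Also $\langle T^3\rangle=\sigma/\sqrt\lambda$, because $ES_j^3=\lambda^{-1/2}$.

Now apply $\langle\cdot\rangle$ to the identity
$$G^3-3G=3G(T^2-1)-2T^3+(G-T)^2(G+2T).$$
Every fixed moment of $G_a$ is $\tilde O(1)$, and every fixed moment of $T_a$ is bounded. Split the last term according to whether $|G+2T|\le n^{\eta/4}$. By (21), its mean is $\tilde O(n^{-1/4+\eta/4})$. Therefore (17) and (22) give
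$$\frac\sigma{2\sqrt\lambda}=\tilde O(n^{-1/4+\eta/4}).$$
But $\sigma/\sqrt\lambda\asymp n^{-1/4+\eta/2}$. This contradiction proves Theorem 3.

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.

Brown, L. D., Cai, T. T., Zhang, R., Zhao, L. and Zhou, H. (2010). The root–unroot algorithm for density estimation as implemented via wavelet block thresholding. *Probab. Theory Related Fields* **146**, 401–433.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32**, 2074–2097.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279–287.

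Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708–730.

Heinrich, L. (1982). A method for the derivation of limit theorems for sums of m-dependent random variables. *Z. Wahrsch. Verw. Gebiete* **60**, 501–515.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

Nussbaum, M. and Klemelä, J. Constructive asymptotic equivalence of density estimation and Gaussian white noise. Preprint.

Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. *J. Statist. Plann. Inference* **215**, 218–233. arXiv:2001.08512.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**, 101–170. arXiv:1608.01824.
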